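# On universal enumerations for inductive inference from good examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identification by enumeration returns the first program of a numbering that is consistent with the given examples. We construct one Gödel numbering in which this strategy, carried out in the limit, is universal with respect to the number of good examples. On every function it matches, up to a constant factor and an additive constant, every enumeration or recursive preference order with decidable consistency. It also matches the number of value and equivalence queries of every deterministic algorithm. The constants depend only on the competitor. In particular, $O(n)$ examples suffice for every recursive function with an $n$-bit program, whereas enumeration in any Kolmogorov numbering needs $\Theta(2^{n/2})$ in the worst case. Universality against arbitrary strategies is impossible: there are two enumerable classes, each identifiable from one good example per function, whose union no strategy identifies from a bounded number.

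## 1. Introduction

An inference strategy has to find a program for an unknown recursive function $f$ from examples $(x,f(x))$. Freivalds, Kinber and Wiehagen [5] let a teacher select finitely many *good* examples, and required the strategy to succeed on every finite set of correct examples containing them (gex-inference). They determined which classes can be identified in this way; for languages see [12, 15]. They also observed that examples seem to be good because they exclude the functions that come earlier in the numbering, and asked whether there are other reasons.

We study how *many* good examples are needed. For identification by enumeration [7] this depends heavily on the numbering, and one would expect different classes to call for different numberings. Our main result is that a single Gödel numbering is, up to constants, as good as every enumeration with decidable consistency, on every function (Section 3). The same holds against recursive preference orders with decidable consistency, and against deterministic query algorithms.

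The natural candidate for such a numbering is Occam's razor, which lists the programs of a concise universal language by length. We show that it is exponentially worse, and determine its worst case up to a constant factor (Section 4). Finally, we show that nonenumerative reasons for goodness behave quite differently. All effective enumerations can be combined, but in general not even two nonenumerative strategies can (Section 5).

The closest earlier work concerns one class at a time. Balbach [3] and Gao et al. [6] count the examples needed under a preference order. For finite classes the best order gives the recursive teaching dimension [4, 6], which is at most quadratic in the VC dimension [11]. Goldman and Mathias [8] turn a query algorithm into a teacher and a learner built for that algorithm. Hernández-Orallo and Telle [10] study Occam's razor for universal languages and use [14] to bound the *average* number of examples. Unrestricted strategies are studied in [13], and Simon [19] proved that they can be arbitrarily more economical than preference orders. We know of no earlier result providing one order for all effective competitors.

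We use the following notation.

$P,R$ are the partial recursive and the recursive functions of one argument, and $P^2,R^2$ those of two arguments. $E$ is the set of functions from $N$ to $N$ with finite domain. Functions are identified with their graphs, so $\delta\subseteq g$ requires $g$ to be defined on $\operatorname{dom}\delta$.

A numbering is a function $\psi\in P^2$. By $R_\psi$ we denote the class of total functions among the $\psi_i$, and by $\min_\psi f$ the least $\psi$-index of $f$. Let $\mathrm{NUM}=\{R_\psi\mid\psi\in R^2\}$ be the family of enumerable classes. A numbering has *decidable consistency* iff the relation $\psi_i(x)=y$ is decidable.

A numbering $\varphi$ is a *Gödel numbering* iff every numbering $\psi$ has a translation $c\in R$ with $\psi_i=\varphi_{c(i)}$. It is a *Kolmogorov numbering* iff one can always achieve $c(i)=O(i+1)$ (cf. [18]). We fix a Kolmogorov numbering $\gamma$. Let $|f|_\psi$ be the number of binary digits of $\min_\psi f$, and put $K(f)=|f|_\gamma$. For the arithmetical hierarchy see [17].

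**Definition 1.1** ([5]). Let $U\subseteq R_\psi$. Then $U\in\text{GEX-FIN}_\psi$ iff

(1) some algorithm computes, from every $i$ with $\psi_i\in U$, the complete list of a finite subfunction $ex_i\subseteq\psi_i$,

(2) some strategy $S\in P$ satisfies $\psi_{S(\delta)}=\psi_i$ for all such $i$ and all $\delta\in E$ with $ex_i\subseteq\delta\subseteq\psi_i$.

If $S(\delta)$ need only be computed in the limit, we write $U\in\text{GEX-LIM}_\psi$.

**Theorem 1.2** ([5]). *There is a numbering $\psi$ with $R\in\mathrm{GEX\text{-}LIM}_\psi$, but none with $R\in\mathrm{GEX\text{-}FIN}_\psi$.*

Thus a strategy for all recursive functions cannot avoid working in the limit.

## 2. Counting good examples – the approach

We say that $\delta\in E$ *separates* a total function $f$ from a class $V$ of partial functions iff $\delta\subseteq f$ and $\delta\not\subseteq g$ for all $g\in V\setminus\{f\}$.

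**Definition 2.1.** For $f\in R_\psi$, let $t_\psi(f)$ be the least number of examples separating $f$ from $\{\psi_j\mid j<\min_\psi f\}$.

Let $\mathrm{Enum}_\psi(\delta)$ be the least $j$ with $\delta\subseteq\psi_j$. This strategy is computable in the limit, and it is partial recursive if $\psi$ has decidable consistency. If it finds $f$ from $\delta$, it does so from every larger finite subfunction of $f$. Hence $t_\psi(f)$ is exactly the number of good examples it needs for $f$. One example per predecessor gives $t_\psi(f)\le\min_\psi f$, as in [5, Theorem 3.1].

We shall compare enumeration with two more general methods.

**Definition 2.2** (cf. [6]). An *effective preference order* is a pair $(\psi,\prec)$, where $\psi$ has decidable consistency and $\prec$ is a decidable linear order on $N$. Let $t_{\psi,\prec}(f)$ be the least number of examples that separate $f$ from $\{\psi_j\mid j\prec i\}$ for some $i$ with $\psi_i=f$, if such examples exist.

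An index may now have infinitely many predecessors. For the usual order on $N$ we recover $t_\psi$.

**Definition 2.3** (cf. [2]). A *query algorithm* $A$ is a deterministic algorithm that asks for values $f(x)$ and asks questions "$\gamma_j=f$?". Such a question is answered by "yes", or by the example $(x,f(x))$ with the least $x$ at which $\gamma_j$ is undefined or differs from $f$. If $A$ eventually receives "yes", let $q_A(f)$ be the number of queries up to and including that one.

The next definition isolates what these methods have in common.

**Definition 2.4.** A class $V\subseteq R$ is *$k$-separable* iff every nonempty finite $W\subseteq V$ has a member that is separated from $W$ by at most $k$ examples.

Let $U\subseteq R$, $b:U\to N$, and $U_k=\{f\in U\mid b(f)\le k\}$. We call $b$ an *admissible cost* iff

(1) $U_k$ is $k$-separable for every $k$,

(2) $\{(p,k)\mid\gamma_p\in U_k\}$ is the difference of two $\Pi_2$-sets.

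A class is $k$-separable precisely when its finite subclasses have recursive teaching dimension at most $k$. Condition (1) holds whenever $U$ has a linear order in which $b(f)$ examples separate each $f$ from its predecessors: take the last member of $W$. That order need not be effective. Condition (2) restricts only the description of the cost.

We shall repeatedly use the following device. Let $Z$ be a $\Pi_2$-statement $\forall y\exists z\,Q(y,z)$ and let $g\in P$. The function *$g$ guarded by $Z$* first searches, on input $x$, for a witness $z$ for each $y\le x$, and then computes $g(x)$. It equals $g$ if $Z$ is true, and it has finite domain otherwise.

## 3. Universal gex-inference by enumeration

Our main result says that one numbering attains all admissible costs.

**Theorem 3.1.** *There is a Gödel numbering $\varphi$ such that, for every admissible cost $b:U\to N$, there is a constant $c$ with*
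$$t_\varphi(f)\le c\,(b(f)+1)\qquad\text{for all }f\in U.$$

**Proof.** We need two lemmas. The first merges finitely many orders so that each function pays only for its own class and the preceding ones.

**Lemma 3.2.** *Let $V_1,\dots,V_r\subseteq R$ be finite, and let $V_s$ be $k_s$-separable. Then their union has a linear order in which every $f\in V_s$ is separated from its predecessors by at most $l_s=\sum_{u\le s}(k_u+1)$ examples.*

**Proof.** Let $W$ be a nonempty subclass of the union. It suffices to find $s$ and a function $g\in W\cap V_s$, lying outside $V_1,\dots,V_{s-1}$, that is separated from $W$ by at most $l_s$ examples. We then put $g$ last and order $W\setminus\{g\}$ by induction.

Write $W[\delta]=\{f\in W\mid\delta\subseteq f\}$. Start with $\delta=\emptyset$ and $l_0=0$. Before step $s$, the class $W[\delta]$ will be nonempty and disjoint from $V_1,\dots,V_{s-1}$, and $\operatorname{card}\delta\le l_{s-1}$.

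If $W[\delta]\cap V_s$ is empty, step $s$ does nothing. Otherwise choose a member $g$ of this class and a set $\varepsilon$ of at most $k_s$ examples separating $g$ from it. If $W[\delta\cup\varepsilon]=\{g\}$, we are done. If not, choose $h\ne g$ in $W[\delta\cup\varepsilon]$ and $x$ with $h(x)\ne g(x)$, and replace $\delta$ by
$$\delta\cup\varepsilon\cup\{(x,h(x))\}.$$
Now $W[\delta]$ contains $h$ and no member of $V_s$, so the invariant is preserved. It cannot hold after step $r$. Hence the procedure finds the required $g$. □

The second lemma divides $R$ into finite layers. Let $B_n$ consist of all total functions $f$ such that each subfunction of $f$ with at most two examples is contained in one of $\gamma_0,\dots,\gamma_n$. Then $B_n\subseteq B_{n+1}$, and every recursive function belongs to some $B_n$.

**Lemma 3.3.** *From $n$ one can compute a finite set $J_n$ containing a $\gamma$-index of every member of $B_n$.*

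**Proof.** For each family $\mathcal F$ of nonempty subsets of $\{0,\dots,n\}$, put into $J_n$ an index of the following algorithm:

> On input $x$, search for $I\in\mathcal F$ such that all $\gamma_a(x)$, $a\in I$, are defined and equal. Output their common value.

Let $f\in B_n$ and $I_x=\{a\le n\mid\gamma_a(x)=f(x)\}$. These sets are nonempty and any two of them intersect. For $\mathcal F=\{I_x\mid x\in N\}$ the search terminates on every $x$, since $I_x$ qualifies. The set it finds meets $I_x$, so the output is $f(x)$. □

**Proof of Theorem 3.1** (*continued*). Let $(X_e,Y_e)_{e\in N}$ be an effective list of all pairs of $\Pi_2$-subsets of $N^2$.

*Ordering $B_n$.* Let $m=\operatorname{card}J_n$, and represent each member of $B_n$ by its least index in $J_n$. Consider the members whose representative $p$ satisfies $(p,k)\in X_e\setminus Y_e$. Let $V(e,k)$ be this class if it is $k$-separable, and the empty class otherwise.

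We use the schedule of Levin's universal search [16]. For $r=0,\dots,m$ in turn, list the classes
$$V(0,2^r),\ V(1,2^{r-1}),\ \dots,\ V(r,1).$$
Append $B_n$, which is $m$-separable. Round $r$ contributes $\sum_{e\le r}(2^{r-e}+1)\le2^{r+2}$ to the sum in Lemma 3.2. Thus $B_n$ has an order with the following property:

(∗) For $e\le r\le m$, every member of $V(e,2^{r-e})$ is separated from its predecessors by at most $2^{r+3}$ examples.

*Describing the order.* Consider the following finite list of statements, where $p\in J_n$, $I\subseteq J_n$, $e\le m$ and $k\le2^m$:

(a) $\gamma_p\in B_n$;

(b) there is a set $D$ of at most $k$ arguments such that, for each $q\in I$, the values $\gamma_p(x)$ and $\gamma_q(x)$ are defined and different for some $x\in D$;

(c) $(p,k)\in X_e$;

(d) $(p,k)\in Y_e$.

All are $\Pi_2$-statements, uniformly in $n$. The truth values of (a) and (b) determine the representatives, and the number of examples needed to separate any member of $B_n$ from any subclass. Together with (c) and (d) they determine the classes occurring in (∗). So an order satisfying (∗) can be found from these truth values by a finite search.

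For each subset $H$ of the list, carry out this search on the assumption that exactly the statements in $H$ are true. Let $L(n,H)$ be the resulting sequence of indices, or the empty sequence if the search fails. Then $L$ is recursive. If $H_n$ is the set of statements that actually are true, $L(n,H_n)$ lists $B_n$ in an order $\prec_n$ satisfying (∗).

*The numbering.* We form $\varphi$ by concatenating finite segments, one for each $n$. To form segment $n$, go through all sets $H$ in order of nonincreasing cardinality. For each $p$ of $L(n,H)$ in turn, append $\gamma_p$ guarded by the conjunction of $H$ and the statement $\gamma_p\in B_n$. At the end of the segment append $\gamma_n$.

The construction is effective, and the position of the final entry $\gamma_n$ is computable from $n$. Hence $\varphi$ is a Gödel numbering.

Every guarded entry of segment $n$ belongs to $B_n$ or has finite domain. A set $H$ processed before $H_n$ is different from $H_n$ and at least as large, so it contains a false statement. All its entries therefore have finite domain. The entries for $H_n$ are the members of $B_n$ in the order $\prec_n$.

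*Counting the examples.* Let $f\in R$, and let $n$ be least with $f\in B_n$. The entries preceding the occurrence of $f$ in the list for $H_n$ are of three kinds.

(i) Functions with finite domain. One example with a sufficiently large argument excludes all of them.

(ii) If $n>0$, the functions $\gamma_0,\dots,\gamma_{n-1}$ and members of $B_{n-1}$. Since $f\notin B_{n-1}$, some subfunction of $f$ with at most two examples is contained in none of $\gamma_0,\dots,\gamma_{n-1}$. By the definition of $B_{n-1}$, it is contained in no member of $B_{n-1}$ either.

(iii) The $\prec_n$-predecessors of $f$.

Now let $b:U\to N$ be admissible, and choose $e$ such that $X_e\setminus Y_e$ is the set in Definition 2.4(2). For $f\in U$, let $j$ be least with $2^j\ge b(f)+1$, and put $r=e+j$.

If $r\le m$, then $V(e,2^j)=B_n\cap U_{2^j}$, which contains $f$. By (∗), $2^{r+3}$ examples exclude the functions in (iii). If $r>m$, the same bound holds because $B_n$ has at most $m$ members. In both cases
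$$t_\varphi(f)\le2^{r+3}+3\le2^{e+4}(b(f)+1)+3.\qquad\square$$

**Remark.** Any two Gödel numberings differ by a recursive permutation of the indices [17]. So the programs of *every* Gödel numbering can be effectively relisted in an order satisfying Theorem 3.1.

We now apply the theorem to the methods of Section 2. The combinatorial arguments in (2) and (3) are the familiar query simulation and halving arguments (cf. [4, 8]).

**Corollary 3.4.** *The numbering $\varphi$ of Theorem 3.1 has the following properties.*

(1) *For every effective preference order $(\psi,\prec)$ there is $c$ such that $t_\varphi(f)\le c\,(t_{\psi,\prec}(f)+1)$ whenever the right side is defined. In particular, $t_\varphi=O(t_\psi+1)$ on $R_\psi$ for every $\psi$ with decidable consistency.*

(2) *For every query algorithm $A$ there is $c$ such that $t_\varphi(f)\le c\,q_A(f)$ whenever $q_A(f)$ is defined.*

(3) *$t_\varphi(f)=O(K(f))$ on $R$.*

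(4) *$t_\varphi$ is bounded on every class in $\mathrm{NUM}$ that is $k$-separable for some $k$.*

**Proof.** We check that the costs are admissible.

(1) Given finitely many functions of cost at most $k$, choose a witnessing index for each. The function whose index is $\prec$-last is separated from the others by at most $k$ examples.

For total $\gamma_p$, the equation $\psi_j=\gamma_p$ is equivalent to the $\Pi_1$-statement "whenever $\gamma_p(x)$ converges to $y$, we have $\psi_j(x)=y$". The cost of a total $\gamma_p$ is at most $k$ iff
$$\exists i\,\exists\delta\,\bigl[\operatorname{card}\delta\le k,\ \ \delta\subseteq\psi_i,\ \ \psi_i=\gamma_p,\ \ \forall j\prec i\,(\delta\subseteq\psi_j\Rightarrow\psi_j=\gamma_p)\bigr].$$
This is $\Sigma_2$, and totality is $\Pi_2$. Their conjunction defines a difference of two $\Pi_2$-sets.

(2) By a *history* for $f$ we mean an initial part of the dialogue of $A$ with $f$, possibly empty, in which all answers are examples. For total $\gamma_p$, being a history for $\gamma_p$ is a conjunction of $\Sigma_1$- and $\Pi_1$-conditions. We have $q_A(f)\le k$ iff every history for $f$ has length less than $k$ and is followed by a further query. Together with totality, this is a $\Pi_2$-condition.

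Let $W$ be a nonempty finite class of functions of cost at most $k$. Run $A$ and answer as follows, always retaining just the members of $W$ that contain the examples given so far. Answer a value query according to any retained function. On a query "$\gamma_j=f$?", stop if $\gamma_j$ is the only retained function. Otherwise take the least $x$ at which $\gamma_j$ fails to compute some retained $g$, and answer $(x,g(x))$.

Some function is always retained, and the dialogue is a history for every retained function. Hence we stop after fewer than $k$ examples, having separated one function from $W$.

(3) The statement "$\gamma_p$ is total and $K(\gamma_p)\le k$" is $\Pi_2$, and at most $2^k$ functions satisfy it. In a finite class with more than one member, some example belongs to at least one and at most half of the members. At most $k$ such choices isolate a member.

(4) Take the constant cost $k$ on $R_\psi$, where $\psi\in R^2$. As in (1), the statement $\gamma_p\in R_\psi$ is the conjunction of totality and a $\Sigma_2$-condition. □

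The hypothesis of (4) is also necessary. So $t_\varphi$ is bounded on an enumerable class as soon as *any* linear order, effective or not, achieves a bound there. Moreover, Hu et al. [11] proved that finite classes of 0–1-valued functions of VC dimension $d$ are $O(d^2)$-separable. Hence the one function $t_\varphi$ is bounded on each enumerable class of finite VC dimension.

Definition 1.1 also requires the good examples to be computed from a program. The recursion-theoretic argument of [5, Theorem 3.6] shows that arbitrary Gödel programs do not permit this. A companion numbering does, and no additional examples are needed.

**Theorem 3.5.** *Let $\varphi$ be the numbering of Theorem 3.1. There is a numbering $\psi$ such that $R\in\mathrm{GEX\text{-}LIM}_\psi$, with $\operatorname{card}ex_i=t_\varphi(\psi_i)$ for every $i$ with $\psi_i\in R$.*

**Proof.** For $j\in N$ and $\delta\in E$, let $Z(j,\delta)$ be the following $\Pi_2$-statement:

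> $\varphi_j$ is total, $\mathrm{Enum}_\varphi(\delta)=j$, and every subfunction of $\varphi_j$ with fewer examples than $\delta$ is contained in some $\varphi_a$ with $a<j$.

Let $\psi_{\langle j,\delta\rangle}$ be $\varphi_j$ guarded by $Z(j,\delta)$, and put $ex_{\langle j,\delta\rangle}=\delta$. This program computes a total function $f$ exactly when $j=\min_\varphi f$ and $\delta$ is a smallest set separating $f$ from its predecessors. Every $f\in R$ has such a program.

On input $\delta'$, the strategy computes in the limit the values of $\mathrm{Enum}_\varphi$ on all subsets of $\delta'$. It converges to $\langle j,\delta''\rangle$, where $j=\mathrm{Enum}_\varphi(\delta')$ and $\delta''$ is the first subset of least cardinality having the value $j$.

Suppose that $\psi_i=f\in R$ and $ex_i\subseteq\delta'\subseteq f$. Then $j=\min_\varphi f$, and $ex_i$ is among the candidates for $\delta''$. Hence $\operatorname{card}\delta''=t_\varphi(f)$, so $\psi_{\langle j,\delta''\rangle}=f$. □

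Two features of Corollary 3.4(1) cannot be removed. The factor must depend on the competitor, and the assumption of decidable consistency cannot be dropped.

**Theorem 3.6.** *Let $\varphi$ be any numbering with $R_\varphi=R$.*

(1) *For every $C\in N$ there is $\psi\in R^2$ such that $t_\varphi-Ct_\psi$ is unbounded above on $R_\psi$.*

(2) *There is $\psi\in P^2$ such that $t_\psi\le2$ on $R_\psi$, whereas $t_\varphi$ is unbounded on $R_\psi$.*

**Proof.** (1) Let $r=C+1$ and $k\ge1$. Arrange a set $X$ of positive arguments in $r$ rows, each indexed by $0,\dots,2kQ-1$. For large $Q$ there are functions $w_0,\dots,w_{Q-1}:X\to\{0,1\}$ realizing every pattern on every $rk$ arguments. Indeed, random functions fail with probability at most $(4rkQ)^{rk}(1-2^{-rk})^Q$. Such a family can be found by search.

For a row $e$ and a set $I$ of $k$ positions, define $f_{e,I}$ as follows. On row $e$ it is the characteristic function of $I$. On the other rows it equals $w_j$, where $j\equiv\sum I\pmod Q$. It takes the value $k$ at $0$ and vanishes elsewhere. Let $\psi^e\in R^2$ list these functions for fixed $e$ and all $k$ and $I$. The example $(0,k)$ and the $k$ ones in row $e$ give $t_{\psi^e}(f_{e,I})\le k+1$.

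Fix $k$, and let $\delta$ consist of fewer than $rk$ examples of one of these functions. Some row $e$ contains fewer than $k$ of them, and some $w_j$ agrees with $\delta$ on $X$. Choose $k-1$ positions in row $e$ that include the ones of $\delta$ and avoid its zeros. There are $2k$ choices of a last position giving sum $j$ modulo $Q$. At most $2k-2$ of these are already chosen or are zeros of $\delta$. Thus at least two of the functions contain $\delta$.

Consequently, among the functions built for $k$, the one with the largest minimal $\varphi$-index has $t_\varphi\ge(C+1)k$. For some $e$ it belongs to $R_{\psi^e}$ for infinitely many $k$. Take $\psi=\psi^e$.

(2) Let $C_k$ consist of the functions with value sequences $k\sigma0^\infty$, where $\sigma\in\{0,1\}^k$. Let $f_k$ be the member with the largest minimal $\varphi$-index. It must be separated from the $k$ members that differ from it at a single argument, so $t_\varphi(f_k)\ge k$.

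A function $g\in C_k$ equals $f_k$ iff, for some $j$, all other members of $C_k$ have a $\varphi$-index below $j$ and $g$ has none. This can be written as $\exists y\,Z(k,g,y)$ with $Z$ in $\Pi_2$. Let $\psi$ list the functions $g$ guarded by $Z(k,g,y)$, for all $k$, $g\in C_k$ and $y$. Its total members are the $f_k$, and all its other members have finite domain. The example $(0,k)$ and one example with a large argument give $t_\psi(f_k)\le2$. □

## 4. Gex-inference with short programs

In a Kolmogorov numbering, identification by enumeration is Occam's razor. Our next result determines its worst case. We adapt the counting argument and the incidence example of Kushilevitz et al. [14], which concern averages over finite classes.

**Theorem 4.1.** *Let $\varphi$ be any Kolmogorov numbering.*

(1) *$t_\varphi(f)\le6\sqrt{\min_\varphi f}$ for all but finitely many $f\in R$.*

(2) *There is $\alpha>0$ such that $t_\varphi(f)\ge\alpha\sqrt{\min_\varphi f}$ for infinitely many characteristic functions $f$ of one-element sets.*

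**Proof.** (1) Let $w\ge2$ be a power of two. Let $T_w$ consist of the finite sequences $\sigma$ such that every subfunction of $\sigma$ with at most $w$ examples is contained in $\varphi_j$ for at least $2w$ indices $j<w^2$. This set is closed under prefixes and is recursively enumerable, uniformly in $w$.

Suppose that $T_w$ has $w$ pairwise incompatible members. The tree they span branches at no more than $w-1$ arguments. Their restrictions to these arguments contradict one another, and each is contained in $\varphi_j$ for at least $2w$ indices. This requires $2w^2$ indices below $w^2$, a contradiction.

Enumerate $T_w$ without repetition, each sequence after its prefixes, and keep the currently maximal sequences in numbered places. A new sequence that extends a stored one replaces it. Any other new sequence takes the next free place. Fewer than $w$ places are used, and the content of each place only grows. For $a<w$, let $\psi_{w+a}$ be the union of the contents of place $a$. With $\psi_0,\psi_1$ empty, this defines a numbering.

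If $f$ is an infinite branch of $T_w$, some place covers infinitely many prefixes of $f$. Hence $f=\psi_{w+a}$ for some $a<w$, and so $\min_\varphi f=O(w)$.

Now let $i=\min_\varphi f$ be large, and choose $w$ with $w^2/4\le i<w^2$. Then $f$ is not a branch of $T_w$. So some set of at most $w$ examples of $f$ leaves fewer than $2w$ consistent indices below $i$. One further example for each of these gives $t_\varphi(f)\le3w\le6\sqrt i$.

For (2) we need a lemma. Let $q$ be a power of two and $d\ge1$. Code effectively by distinct numbers all triples $(q,d,p)$, where $p$ is a polynomial of degree at most $d$ over the field $F_q$. For fixed $q$ and $d$, let $u_p$ be the characteristic function of the single code of $(q,d,p)$. For $a,b\in F_q$, let $h_{a,b}$ be the characteristic function of the set of codes of the $(q,d,p)$ with $p(a)=b$.

**Lemma 4.2.** *Let $R_\psi=R$, and suppose that $\min_\psi h_{a,b}<M$ for all $a,b\in F_q$. Then among any $M+1$ polynomials of degree at most $d$ there is one with $t_\psi(u_p)\ge q/d$.*

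**Proof.** For one of them, $\min_\psi u_p\ge M$. Its examples must exclude $h_{a,p(a)}$ for all $q$ values of $a$. Only an example at the code of some $(q,d,p')$ with $p'\ne p$ can do so. It serves just those $a$ with $p'(a)=p(a)$, and there are at most $d$ of these. □

**Proof of Theorem 4.1** (*continued*). Take $d=2$. List the functions $h_{a,b}$ for $q=2,4,8,\dots$ in turn. Translating this list into $\varphi$ shows that those for $q$ have indices below $M=Cq^2$, for an integer constant $C$.

For each $q>C$ in turn, list the functions $u_p$ for the first $Cq^2+1$ of the $q^3$ polynomials. These too have $\varphi$-indices $O(q^2)$. By Lemma 4.2, one of them needs at least $q/2$ examples. □

Thus Occam's razor needs $\Theta(2^{n/2})$ examples in the worst case for $n$-bit programs, while the numbering of Section 3 needs $O(n)$. The latter has very long programs, and this is unavoidable.

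**Theorem 4.3.** *Let $R_\psi=R$, and let $t_\psi(f)$ be bounded by a polynomial in $K(f)$. Then there is $\alpha>0$ such that $|f|_\psi\ge2^{\alpha K(f)}$ for infinitely many $f\in R$.*

**Proof.** Suppose that $t_\psi(f)=O(K(f)^l)$ with $l\in N$. Put $d=2^s$ and $q=d^{l+2}$. Then $K(u_p)=O(ds)$, so for large $s$ every $u_p$ satisfies $t_\psi(u_p)<d^{l+1}=q/d$.

Apply Lemma 4.2 with $M=q^{d+1}-1$. It follows that some $h_{a,b}$ has no $\psi$-index below $M$. For this function $|h_{a,b}|_\psi\ge2^s$, whereas $K(h_{a,b})=O(s)$. □

## 5. Nonenumerative gex-inference

Simon [19] used tournaments to obtain classes that need only one good example per function, but many under every preference order. One might therefore hope for a nonenumerative strategy that is universal against *all* effective strategies. Our last result excludes this.

**Theorem 5.1.** *There are $U_0,U_1\in\mathrm{NUM}$ with the following properties.*

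(1) *Each class belongs to $\mathrm{GEX\text{-}FIN}_\psi$, for some $\psi\in R^2$, with one good example per function.*

(2) *No strategy identifies $U_0\cup U_1$ from a bounded number of good examples, even if neither the strategy nor the choice of examples is required to be computable.*

**Proof.** We first construct finite obstructions. The extremal choice in the next proof combines the density argument of [9] with the spreadness argument used in [1].

**Lemma 5.2.** *For every $k\ge1$ there are disjoint finite sets $X_0,X_1$, with union $X$, and functions $f_a:X\to\{0,1\}$ for $a\in X$, such that*

(1) *$f_a(a)=1$, and $f_a(b)+f_b(a)=1$ for distinct $a,b$ in the same part;*

(2) *for every choice of sets $\delta_a\subseteq f_a$ of at most $k$ examples, there are $a\in X_0$ and $b\in X_1$ with $f_a\ne f_b$, $\delta_a\subseteq f_b$ and $\delta_b\subseteq f_a$.*

**Proof.** Let $|X_0|=n$ and $|X_1|=n^2$, where $k$ is fixed and $n$ tends to infinity. Choose the functions uniformly at random subject to (1). The functions indexed by $X_1$ are independent of those indexed by $X_0$. Also, for any $Y\subseteq X$, the values $f_a(x)$ with $a\notin Y$ and $x\in Y$ are independent fair bits.

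By a *pattern* we mean a 0–1-valued function on a subset of $X$. Put $h=\lfloor\frac12\log_2n\rfloor$. With probability $1-o(1)$, every pattern $\kappa$ with $|\kappa|\le h$ satisfies
$$|\{a\in X_0\mid\kappa\subseteq f_a\}|\le2n\,2^{-|\kappa|}.\tag{5.1}$$
Indeed, after setting aside the at most $h$ indices in $\operatorname{dom}\kappa$, Chernoff's bound gives failure probability $e^{-\Omega(\sqrt n)}$. There are only $e^{O(\log^2n)}$ such patterns.

Fix functions $f_a$, $a\in X_0$, satisfying (5.1), and fix their sets $\delta_a$. Choose $\beta\in(1,2)$ with $\beta^k>2^k-1$, and put
$$\eta=1-(2^k-1)\beta^{-k}>0,\qquad L=(\log_2n)^2.$$
Among the pairs of patterns $\lambda\subseteq\kappa$ with $|\kappa|\le h$, choose one maximizing
$$|F|\,\beta^{|\kappa|}L^{|\lambda|},\qquad\text{where }F=\{a\in X_0\mid\kappa\subseteq f_a,\ \lambda\subseteq\delta_a\}.$$
The empty pair shows that the maximum is at least $n$. Hence $F\ne\emptyset$ and $|\lambda|\le k$. By (5.1) we have $1\le2(\beta/2)^{|\kappa|}L^k$, so $|\kappa|=O(\log\log n)$. For large $n$ it follows that $|\kappa|+k\le h$ and $|F|\ge L$.

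Maximality has two consequences. First, let $\tau$ be a pattern on exactly $k$ arguments outside $\operatorname{dom}\kappa$, and put $F_\tau=\{a\in F\mid\tau\subseteq f_a\}$. Adding $\tau$ to $\kappa$ shows that $|F_\tau|\le\beta^{-k}|F|$. The other $2^k-1$ patterns on the same arguments obey this bound too, so
$$|F_\tau|\ge\eta|F|.$$
Second, adding one example to both $\lambda$ and $\kappa$ shows that each argument outside $\operatorname{dom}\kappa$ lies in $\operatorname{dom}\delta_a$ for at most $2|F|/L$ indices $a\in F$.

Select greedily a set $G_\tau\subseteq F_\tau$ for which the sets $\operatorname{dom}\delta_a\setminus\operatorname{dom}\kappa$ are pairwise disjoint. Each selection uses up at most $1+2k|F|/L\le3k|F|/L$ indices. Therefore $|G_\tau|\ge\eta L/(3k)$.

Call $b\in X_1$ *bad* iff $\kappa\subseteq f_b$ and, for every $\tau$ as above, some $a\in G_\tau$ satisfies $\delta_a\subseteq f_b$. This depends only on the values of $f_b$ on
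$$Y=\operatorname{dom}\kappa\cup\bigcup_{a\in X_0}\operatorname{dom}\delta_a.$$
Since $|Y|\le h+kn$, at least $n^2/2$ indices $b\in X_1$ lie outside $Y$. Their events of being bad are independent.

For such a $b$, the event $\kappa\subseteq f_b$ has probability at least $n^{-1/2}$. Condition on it. For fixed $\tau$, the events $\delta_a\subseteq f_b$ with $a\in G_\tau$ are then independent. Each has probability at least $2^{-k}$, because $\delta_a$ is compatible with $\kappa$. They all fail with probability $e^{-\Omega(\log^2n)}$, and there are only $n^{O(1)}$ patterns $\tau$. Thus $b$ is bad with probability at least $n^{-1/2}/2$.

Consequently, the probability that no index is bad is at most $\exp(-n^{3/2}/4)$. There are $\exp(O(n\log n))$ choices of $(\delta_a)_{a\in X_0}$, so with probability $1-o(1)$ every choice has a bad index. Moreover, with probability at least $1-n^32^{-n}$, no $f_b$ with $b\in X_1$ equals an $f_a$ with $a\in X_0$. Fix an outcome with both properties.

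Given all the sets $\delta_a$, $a\in X$, take a bad $b$ and extend $\delta_b\setminus\kappa$ to a pattern $\tau$ on $k$ arguments outside $\operatorname{dom}\kappa$. Some $a\in G_\tau$ satisfies $\delta_a\subseteq f_b$. For this $a$ we also have $\delta_b\subseteq\kappa\cup\tau\subseteq f_a$. □

**Proof of Theorem 5.1** (*continued*). For each $k$, find the objects of Lemma 5.2 by exhaustive search. Place the sets $X$ on disjoint intervals of $N$, and extend all functions by zeros. For $z=0,1$, let $U_z$ consist of the functions indexed by the parts $X_z$. Listing them gives a numbering in $R^2$.

(1) The good example of $f_a$ is $(a,1)$. On input $\delta$, the strategy for $U_z$ looks for $b$ in a part $X_z$ with $(b,1)\in\delta\subseteq f_b$, and outputs the index of $f_b$. If $(a,1)\in\delta\subseteq f_a$, then $b=a$ qualifies. Any other qualifying $b$ would lie in the same part as $a$ and satisfy $f_a(b)=f_b(a)=1$, which is impossible.

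(2) Suppose that at most $k$ good examples are assigned to each function of the union. Lemma 5.2 gives different functions $f_a,f_b$ that both contain $\delta_a\cup\delta_b$. On this input the strategy would have to produce a program for both. □

## 6. Conclusions

Excluding the earlier functions of a numbering is a reason for goodness that can be made universal. One Gödel numbering attains, up to constants, the costs of all effective preference orders and all deterministic query algorithms. Other reasons can be more economical on particular classes, but by Theorem 5.1 no strategy can exploit all of them.

Several questions remain open. Theorem 4.3 shows that a universal numbering must lengthen some programs exponentially, and our construction is much more wasteful than this. What is the least possible increase?

We have counted examples and have placed no bound on running time. Is there a polynomial-time strategy that is universal for a natural family of polynomial-time preference orders?

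Finally, we have not determined the rate of growth in Lemma 5.2. How many good examples can be necessary for the union of two classes of size $n$, each of which needs only one?

## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* **194** (2021) 795–815.

[2] D. Angluin, Queries and concept learning, *Machine Learning* **2** (1988) 319–342.

[3] F.J. Balbach, Measuring teachability using variants of the teaching dimension, *Theoret. Comput. Sci.* **397** (2008) 94–113.

[4] T. Doliwa, G. Fan, H.U. Simon and S. Zilles, Recursive teaching dimension, VC-dimension and sample compression, *J. Mach. Learn. Res.* **15** (2014) 3107–3131.

[5] R. Freivalds, E.B. Kinber and R. Wiehagen, On the power of inductive inference from good examples, *Theoret. Comput. Sci.* **110** (1993) 131–144.

[6] Z. Gao, C. Ries, H.U. Simon and S. Zilles, Preference-based teaching, *J. Mach. Learn. Res.* **18** (2017); arXiv:1702.02047.

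[7] E.M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967) 447–474.

[8] S.A. Goldman and H.D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996) 255–267.

[9] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, *SIAM J. Comput.* **45** (2016) 1835–1869.

[10] J. Hernández-Orallo and J.A. Telle, Finite biased teaching with infinite concept classes, arXiv:1804.07121 (2018).

[11] L. Hu, R. Wu, T. Li and L. Wang, Quadratic upper bound for recursive teaching dimension of finite VC classes, in: *Proc. Conference on Learning Theory* (2017); arXiv:1702.05677.

[12] S. Jain, S. Lange and J. Nessel, On the learnability of recursively enumerable languages from good examples, *Theoret. Comput. Sci.* **261** (2001) 3–29.

[13] D. Kirkpatrick, H.U. Simon and S. Zilles, Optimal collusion-free teaching, in: *Proc. Algorithmic Learning Theory* (2019) 506–528.

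[14] E. Kushilevitz, N. Linial, Y. Rabinovich and M. Saks, Witness sets for families of binary vectors, *J. Combin. Theory Ser. A* **73** (1996) 376–380.

[15] S. Lange, J. Nessel and R. Wiehagen, Learning recursive languages from good examples, *Ann. Math. Artificial Intelligence* **23** (1998) 27–52.

[16] L.A. Levin, Universal sequential search problems, *Problems Inform. Transmission* **9** (1973) 265–266.

[17] H. Rogers Jr., *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, New York, 1967).

[18] C.P. Schnorr, Optimal enumerations and optimal Gödel numberings, *Math. Systems Theory* **8** (1974) 182–191.

[19] H.U. Simon, Tournaments, Johnson graphs and NC-teaching, in: *Proc. Algorithmic Learning Theory* (2023).
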